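# The Shannon Price of Minimizing Rényi-min Leakage under Padding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that pads its files must decide which measure of leakage to minimize. Simon, Petrui, Pinzón and Palamidessi proposed to minimize Rényi-min leakage first and Shannon leakage second. We determine, up to an additive $o(1)$, how much Shannon leakage this order can cost on $n$ files when the second step is solved exactly. With a single padding factor $c>1$, the cost is $\log_2 3$ bits for deterministic schemes and $\log_2(2\ln n/e)$ bits for randomized ones. With file-specific factors, the deterministic cost rises to $\log_2(n/(e\ln n))$ bits and the randomized cost is unchanged. We also find the exact worst-case trade-off between the two leakages for randomized schemes when each file has an arbitrary list of allowed sizes. In particular, some randomized scheme is always within $0.444\ldots$ bits of both optima, and for arbitrary lists this constant is optimal.

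**Index Terms:** padding, Rényi-min leakage, Shannon leakage, lower bounds.

## I. Introduction

This paper studies how well one padding scheme can protect a user against two different attackers.

An observer of encrypted traffic sees the size of each transferred file. Padding makes these sizes less informative, but bandwidth limits how much each file may grow. Reed and Reiter [RR21] chose the padding that minimizes Shannon leakage. Simon et al. [SPPP22] minimized Rényi-min leakage instead, which measures the success of an attacker who has one guess.

Many schemes can share the minimal Rényi-min leakage. For this reason [SPPP22] introduced *Rényi-then-Shannon* minimization, gave a heuristic for it, and left its exact solution as future work. In their experiments the deterministic heuristic nearly matches the deterministic Shannon optimum, whereas their randomized schemes have more Shannon leakage than the deterministic ones. We ask how far any better tie-breaking algorithm could improve on this.

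We answer with matching upper and lower bounds, collected in Table I. For example, for every $c>1$ there are servers with at most $n$ files on which a deterministic scheme has Shannon leakage $o(1)$, while *every* Rényi-min optimal randomized scheme leaks $\log_2\log_2 n-O(1)$ bits.

We then allow the guessing probability of a randomized scheme to exceed its minimum by a factor $1+t$. The cost in Shannon leakage becomes independent of $n$. We determine it up to $o(1)$ as $t\to0$ for padding constraints, and exactly for every $t>0$ for arbitrary lists.

## II. Related Works

The closest works are [RR21] and [SPPP22]. They supply the model and algorithms for each leakage separately, and [SPPP22] compares the resulting schemes on data. We know of no earlier tight worst-case comparison.

Khouzani and Malacaria showed that one channel can be optimal for all the usual entropies under symmetric constraints [KM16], and gave a counterexample without symmetry [KM17]. Theorem 10 gives the exact worst-case size of this failure for Shannon entropy and min-entropy when the constraints are lists of allowed outputs. Wu, Wagner and Suh [WWS20] compared schemes that are optimal for maximal leakage and for mutual information under an average cost constraint.

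Liao, Kosut, Sankar and Calmon [LKSC18] showed that, under hard distortion constraints, optimal mechanisms arise by conditioning one output distribution on each allowed set. Our randomized schemes are built from such conditionings. Mixing two output distributions in their construction already gives a scheme within one bit of both optima, and we compare with this baseline in Section VI.

Our analytic tools are classical. They are Fano's inequality and the variational bounds on mutual information [CT06, DV83], and the Hardy–Littlewood maximal inequality together with a reverse inequality in the spirit of [Ste69].

## III. Problem formalization

A server stores a finite set $E$ of files. The requested file $X$ equals $x$ with probability $p_x>0$. There is a finite set $Z$ of output sizes, also called *columns*, and each file has a nonempty allowed set $N(x)\subseteq Z$. A *scheme* is a channel $W(y\mid x)$ supported on $y\in N(x)$, and $Y$ denotes its output. Leakage is measured in nats unless bits are specified, and $H_b$ is the binary entropy.

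### A. Leakage functions

The Shannon leakage of $W$ is $\mathbb I(W)=\mathbb I(X;Y)$. The *height* of column $y$ and the attacker's guessing probability are

$$h_y=\max_x p_xW(y\mid x),\qquad V(W)=\sum_y h_y .$$

The Rényi-min leakage is $\ln\big(V(W)/\max_x p_x\big)$, so minimizing it means minimizing $V$. For every file $x$ and set $B$ of columns,

$$p_x\,W(B\mid x)\le\sum_{y\in B}h_y .\tag{III.1}$$

In the examples we give the files unnormalized *weights* proportional to $p_x$, and we measure heights and $V$ in the same unit.

We will use two standard bounds.

**Proposition 1.**

(a) *Let $U$ have conditional law $W_x$ given $X=x$, and let $q$ be a finite measure of total mass $|q|$ with $W_x\ll q$. Put $D(W_x\|q)=\int\ln(dW_x/dq)\,dW_x$. Then*
$$\mathbb I(X;U)\le\sum_xp_xD(W_x\|q)+\ln|q| .$$

(b) *Let $G$ be an event of positive probability determined by $X$. Let $g\ge0$ be a function with $g(X,Y)>0$ almost surely on $G$. Then*
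$$\mathbb I(X;Y)\ge\mathbb P(G)\Big(\mathbb E[\ln g(X,Y)\mid G]-\ln\max_y\mathbb E[g(X,y)\mid G]\Big).$$

*Proof.* In (a), the right side minus the left side is the relative entropy of the law of $U$ with respect to $q/|q|$.

In (b), the chain rule gives $\mathbb I(X;Y)\ge\mathbb P(G)\,\mathbb I(X;Y\mid G)$. Let $P$ denote probabilities conditioned on $G$. By Jensen's inequality,
$$\mathbb E[\ln g\mid G]-\mathbb I(X;Y\mid G)=\mathbb E\Big[\ln\frac{g(X,Y)P(X)P(Y)}{P(X,Y)}\,\Big|\,G\Big]\le\ln\sum_{x,y}P(x)P(y)g(x,y).$$
The last sum is at most $\max_y\mathbb E[g(X,y)\mid G]$. ∎

### B. Variations of the padding problem

As in [RR21, SPPP22], *per-object padding* (POP) admits only deterministic schemes, and *per-request padding* (PRP) admits all schemes. We consider three increasingly general kinds of constraints.

1. **Single constant.** A number $c>1$ is fixed, and $N(x)$ consists of the integers in $[\,|x|,\,c|x|\,]$, where $|x|$ is the size of $x$. We call these *$c$-instances*.
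2. **Intervals.** Each $N(x)$ is an interval of the ordered set $Z$. This covers file-specific padding factors.
3. **Lists.** The sets $N(x)$ are arbitrary.

An interval instance is *monotone* if no allowed set lies strictly between the two endpoints of another. All $c$-instances are monotone, as are all instances of Problem specification 3 in [SPPP22].

Suppose a map $\pi:Z\to Z$ satisfies $\pi(N(x))\subseteq N(x)$ for every $x$. Applying $\pi$ to the output preserves feasibility and determinism, and it increases neither leakage. The columns outside $\pi(Z)$ are then *redundant*: deleting them changes none of the minima studied below.

**Observation 2.** *Consider an instance with columns $-k,\dots,k$. Suppose each allowed set is $\{0\}$, $[0..j]$ or $[j..k]$ with $1\le j\le k$, or the mirror image of one of these. For every $c>1$, this instance is obtained by deleting redundant columns from a $c$-instance with distinct file sizes.*

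*Proof.* Give the size $z$ the position $\log_c(z/A)$, where $A$ is large. Allowed sets become intervals of length one. Put $\eta=1/(8k)$, $\xi_0=0$ and $\xi_{\pm j}=\pm(3/4+j\eta)$. Place the files as follows, and reflect for the mirror types.

- Type $\{0\}$ has its left endpoint in $(-0.6,-0.4)$.
- Type $[0..j]$ has its right endpoint in $(\xi_j+\eta/4,\ \xi_j+\eta/2)$.
- Type $[j..k]$ has its left endpoint in $(\xi_j-\eta/2,\ \xi_j-\eta/4)$.

For large $A$ this can be done with distinct integer sizes, and there is an integer size within $\eta/4$ of each position $\xi_j$. Call that size column $j$. Each file allows exactly the prescribed ones among these columns.

Let $\pi$ send positions in $[-3/4,3/4]$ to column $0$, and every other position to the column $j\neq0$ with the nearest $\xi_j$. A file that allows a position in $[-3/4,3/4]$ also allows column $0$. A position above $3/4$ is allowed only by types $[0..i]$ and $[i..k]$. Its nearest index is at most $i$ in the first case and at least $i$ in the second. Negative positions are symmetric, so $\pi(N(x))\subseteq N(x)$. ∎

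All our interval examples have distinct sizes. They therefore remain valid if the secret is the size $|X|$ rather than the file $X$.

### C. The price of Rényi-min optimality

Let $V^*=\min_WV(W)$ and $\mathbb I^*=\min_W\mathbb I(W)$. For $t\ge0$, define

$$\Delta_{\rm PRP}(t)=\min\{\mathbb I(W):V(W)\le(1+t)V^*\}-\mathbb I^* .\tag{III.2}$$

Define $\Delta_{\rm POP}(t)$ in the same way, with all three minima taken over deterministic schemes. At $t=0$, these quantities are the excess Shannon leakage of an exact Rényi-then-Shannon algorithm.

For PRP we fix two distributions on $Z$. Let $Q$ be the output law of a Shannon optimal scheme. Let $R(y)=h_y/V^*$, where $h$ gives the heights of a Rényi-min optimal scheme. Both give positive mass to every $N(x)$. Write $Q_x$ and $R_x$ for their conditionings on $N(x)$, and put

$$\rho_x=\frac{Q(N(x))}{R(N(x))},\qquad d_x=\ln\frac1{Q(N(x))}.$$

**Observation 3.** *We have $\sum_xp_xd_x\le\mathbb I^*$ and $p_x\rho_x\le1$. Moreover, for all $x$ and $y$,*

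$$p_xR_x(y)\le V^*R(y),\qquad p_xQ_x(y)\le V^*Q(y)/\rho_x .\tag{III.3}$$

*Proof.* By the log-sum inequality, every distribution on $N(x)$ has relative entropy at least $d_x$ with respect to $Q$. Averaging over the rows of the Shannon optimal scheme gives the first claim. The others follow from $p_x\le V^*R(N(x))$, which is (III.1) with $B=N(x)$, and from $V^*\le1$. ∎

## IV. Bounds (and proofs)

In this section we prove the entries of Table I.

| | Single constant $c>1$ | Intervals | Lists |
|---|---|---|---|
| POP | $\ln 3$ | $\ln\dfrac{n}{e\ln n}$ | $\ln\dfrac{n}{e\ln n}$ |
| PRP | $\ln\dfrac{2\ln n}{e}$ | $\ln\dfrac{2\ln n}{e}$ | $\ln\dfrac{n}{e\ln n}$ |

*Table I: The supremum of $\Delta(0)$ over instances with at most $n$ files, up to an additive $o(1)$ as $n\to\infty$.*

### A. POP with a single constant

**Theorem 4.** *In every monotone instance, some scheme $f$ that is Rényi-min optimal for POP satisfies $\mathbb I(f)\le\mathbb I(W)+\ln3$ for all schemes $W$, including randomized ones. For each $c>1$, the supremum of $\Delta_{\rm POP}(0)$ over $c$-instances is $\ln 3$.*

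*Proof.* Start with a deterministic scheme of minimal $V$. In the manner of [SPPP22, Observation 4], send every file to a tallest column of its allowed set. No height grows, and by optimality none shrinks. Call the result $f$.

Fix a column $y$. We claim that $f$ takes at most three values on the files that allow $y$. Suppose it takes values $a<u<v<b$ on them.

Let $x$ be any file with $w=f(x)\in\{u,v\}$ and $y\notin N(x)$. Assume first that $w<y$. Some file sent to $a$ allows every column from $a$ to $y$, including $w$, so $h_a\ge h_w\ge p_x$. The interval $N(x)$ contains $w$ but not $y$, so monotonicity forces $a\in N(x)$. Hence $x$ can move to $a$ without raising any height. If $w>y$, it can move to $b$ in the same way.

After these moves, all files remaining in $u$ and $v$ allow $y$. Move them to $y$. Emptying $u$ and $v$ saves $h_u+h_v$, while filling $y$ costs at most $\max(h_u,h_v)$. This contradicts optimality and proves the claim.

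For the output $Y$ of any scheme $W$, the claim gives
$$\mathbb I(f)=\mathbb H(f(X))=\mathbb I(f(X);Y)+\mathbb H(f(X)\mid Y)\le\mathbb I(W)+\ln3 .$$

For the lower bound, apply Observation 2 with $k=1$ to the following files:

- one file of weight $2$ for each of the sets $\{-1\}$ and $\{1\}$;
- $T$ files of weight $2$ for each of $[-1..0]$ and $[0..1]$;
- $2T$ files of weight $1$ for $\{0\}$.

The three heights are at least $2,1,2$. Equality holds exactly when no file of weight $2$ uses column $0$. The columns then carry weights $2T+2,\,2T,\,2T+2$, so the Shannon leakage tends to $\ln3$ as $T\to\infty$. Sending all but two files to column $0$ gives Shannon leakage tending to $0$. ∎

### B. POP with intervals, and lists

**Theorem 5.** *Over instances with at most $n$ files, the supremum of $\Delta(0)$ is $\ln n-\ln\ln n-1+o(1)$ for POP with intervals, for POP with lists, and for PRP with lists.*

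*Proof.* Within the admitted class of schemes, let $W$ be Shannon optimal and $W'$ be Rényi-min optimal. Let $Y$ and $Y'$ be their outputs, and put $v=V(W)\ge V(W')$. Jensen's inequality gives $\mathbb H(X\mid Y')\ge-\ln V(W')\ge-\ln v$. Together with Fano's inequality for $W$, this yields
$$\mathbb I(W')-\mathbb I(W)=\mathbb H(X\mid Y)-\mathbb H(X\mid Y')\le H_b(v)+(1-v)\ln n+\ln v .$$
If $v\ge(\ln n)^{-1/2}$, the right side is at most $\ln n+\ln2-\sqrt{\ln n}$. Otherwise $H_b(v)=o(1)$, and $\ln v-v\ln n\le-\ln\ln n-1$. This proves the upper bound.

For the lower bound, let $m=\lceil\ln n\rceil$ and $k=\lfloor n/m\rfloor$, and use columns $0,\dots,k$. For each $j\in[1..k]$, create a group of $m$ files of weight $w_j=1+j/k^2$. One of them, the *guard*, allows only column $j$. The others allow $[0..j]$. To realize this with distinct sizes, let column $j$ be the size $n+j$ and give the non-guards distinct sizes at most $n$. Output sizes below $n$ are redundant.

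The guards force $h_j\ge w_j$, and sending each group $j$ to column $j$ attains $V=\sum_jw_j$. An optimal scheme therefore has $h_0=0$ and $h_j=w_j$. Since the weights increase strictly, a deterministic optimal scheme cannot send a file of group $j$ to a column $i<j$. It reveals the group, so its Shannon leakage is at least $\ln k-1/k$.

On the other hand, sending all non-guards to column $0$ leaks at most $H_b(1/m)+(\ln k)/m\le1+o(1)$. As $\ln k=\ln n-\ln\ln n+o(1)$, both POP bounds follow.

For PRP, replace $[0..j]$ by the list $\{0,j\}$. Optimality still forces $h_0=0$, so the group is again revealed and the same computation applies. ∎

### C. PRP with a single constant or intervals

A randomized scheme can spread a file over its interval, which defeats the previous interval example. The next example forces the files to spread over many different scales, so that the output reveals the scale.

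**Proposition 6.** *Fix $c>1$. For every large integer $L$, there is a $c$-instance with at most $6L^3e^L$ files such that, as $L\to\infty$:*

(a) *some deterministic scheme has Shannon leakage $o(1)$;*

(b) *if $t\le e^{-L}/(2L)$, every scheme with $V\le(1+t)V^*$ has Shannon leakage at least $\ln(2L/e)-o(1)$.*

*Proof.* Put $k=L^2$ and $\beta=1+1/L$. Let $a_0=0$ and $a_j=\beta^{j-k}$ for $1\le j\le k$, so that $a_1\ge e^{-L}$ and $a_k=1$. For each $j\in[1..k]$, create the following files and their mirror images:

- $\lceil L/a_j\rceil$ *ordinary* files of weight $a_j$ with allowed set $[0..j]$;
- one *guard* of weight $1-a_{j-1}$ with allowed set $[j..k]$.

There are at most $2k(Le^L+2)\le6L^3e^L$ files, and Observation 2 applies. Each of the $2k$ ordinary types has total weight in $[L,L+1]$. Let $G$ be the event that $X$ is ordinary. Then $\mathbb P(G)\ge L/(L+1)$, and given $G$, each type has probability at most $\beta/(2k)$.

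For (a), send the ordinary files to column $0$ and the guards to $\pm k$. There are three outputs, and one has probability $1-o(1)$.

For (b), we first compute $V^*$. The two guards of weight $1$ have disjoint allowed sets, so $V^*\ge2$. Give the columns $\pm j$ the value $a_j-a_{j-1}$, and column $0$ the value $0$. The values in each allowed set sum to the weight of its file. Spreading every file in proportion to these values shows that $V^*=2$.

Now suppose $V\le2+2t$, and let $0\le i\le k$. By (III.1) applied to the guards, the negative columns have total height at least $1$. Likewise, the columns $i+1,\dots,k$ have total height at least $1-a_i$. Hence

$$h_0+\dots+h_i\le a_i+2t\le b_i,\qquad\text{where } b_i=a_i+a_1/L .\tag{IV.1}$$

The mirror inequality also holds.

For an ordinary file $x$ of weight $a_j$, define $g(x,y)=b_{|y|}/a_j$ if $y\in N(x)$, and $g(x,y)=0$ otherwise. By (III.1) and (IV.1), $\mathbb P(|Y|\le i\mid X=x)\le b_i/a_j$. Since $b_i$ increases with $i$, it follows that $\mathbb P(g(x,Y)\le r\mid X=x)\le r$ for all $r>0$. Therefore
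$$\mathbb E[\ln g(X,Y)\mid G]\ge\int_0^1\ln r\,dr=-1 .$$

For $|y|=i\ge1$, only one side contributes to $\mathbb E[g(X,y)\mid G]$. Using $b_i\le\beta a_i$ and $\sum_{j\ge i}a_i/a_j\le\beta L$, we get
$$\mathbb E[g(X,y)\mid G]\le\frac\beta{2k}\sum_{j\ge i}\frac{b_i}{a_j}\le\frac{\beta^3}{2L}.$$
For $y=0$, both sides contribute, and the expectation is at most $(\beta/k)\sum_{j\ge1}b_0/a_j\le\beta^2/L^2\le\beta^3/(2L)$. Proposition 1(b) now gives
$$\mathbb I(X;Y)\ge\frac L{L+1}\big(\ln(2L)-1-3\ln\beta\big)=\ln(2L/e)-o(1).\qquad∎$$

The next observation will show that both the $2$ and the $e$ are optimal. For a finitely supported probability measure $\nu$ on $\mathbb R$, let $M(u)$ be the supremum of $\nu(J)/|J|$ over closed intervals $J\ni u$ of positive length. Here $|\cdot|$ denotes Lebesgue measure.

**Observation 7.**

(a) *For $\lambda>0$, we have $|\{M>\lambda\}|\le2/\lambda$.*

(b) *Let $J$ be a closed interval with $\nu(J)\ge\rho|J|>0$, and let $\lambda\ge\rho$. Then $|\{u\in J:M(u)\ge\lambda\}|\ge\rho|J|/\lambda$.*

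*Proof.* (a) The set $\{M>\lambda\}$ is the union of the open intervals $J$ with $\nu(J)>\lambda|J|$. Any compact subset has a finite subcover, and a minimal subcover covers each point at most twice. Its total length is at most $2/\lambda$.

(b) Scale down the atoms in $J$ so that their total mass is $\rho|J|$. Enclose each atom, of scaled mass $\mu$, in a closed subinterval of $J$ of length $\mu/\lambda$. Whenever two of these intervals meet, replace them by a subinterval of $J$ that contains both and whose length is the sum of their lengths. This is possible because the lengths sum to $\rho|J|/\lambda\le|J|$. The process ends with disjoint intervals $J'$ of that total length, each satisfying $\nu(J')\ge\lambda|J'|$. ∎

**Theorem 8.** *Consider either the $c$-instances for a fixed $c>1$, or all interval instances. In both classes,*

$$\sup_{|E|\le n}\Delta_{\rm PRP}(0)=\ln\frac{2\ln n}{e}+o(1)\quad\text{as }n\to\infty,$$

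*and, with no restriction on the number of files,*

$$\sup\Delta_{\rm PRP}(t)=\ln\frac{2\ln(1/t)}{e}+o(1)\quad\text{as }t\to0^+.$$

*Proof.* For the lower bounds, use Proposition 6 with the largest $L$ such that $6L^3e^L\le n$, respectively $t\le e^{-L}/(2L)$. Then $L\sim\ln n$, respectively $L\sim\ln(1/t)$.

For the upper bounds, take any interval instance. Divide $[0,1]$ into consecutive closed cells of lengths $R(y)$, in the order of $Z$. A cell may be a single point. Let $\nu$ put mass $Q(y)$ at the midpoint of the cell of $y$. The cells of $N(x)$ form an interval $J_x$ with $|J_x|=R(N(x))$ and $\nu(J_x)\ge\rho_x|J_x|$. If $U$ is uniform on $J_x$, the cell containing $U$ has law $R_x$.

For $K\ge2$, let $q$ be the measure on $[0,1]$ with density $\min(M,K)$. By Observation 7(a),
$$|q|\le\int_0^K\min(1,2/\lambda)\,d\lambda=2+2\ln(K/2).$$
We claim that

$$D(\mathrm{Unif}(J_x)\,\|\,q)\le d_x-1+\rho_x/K .\tag{IV.2}$$

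The left side equals $d_x-\mathbb E\ln\big(\min(M(U),K)/\rho_x\big)$, and $M\ge\rho_x$ throughout $J_x$. If $\rho_x\le K$, Observation 7(b) gives
$$\mathbb E\ln\frac{\min(M(U),K)}{\rho_x}=\int_{\rho_x}^K\mathbb P(M(U)\ge\lambda)\frac{d\lambda}\lambda\ge\int_{\rho_x}^K\frac{\rho_x}{\lambda^2}\,d\lambda=1-\frac{\rho_x}K .$$
If $\rho_x>K$, this expectation equals $\ln(K/\rho_x)\ge1-\rho_x/K$. This proves (IV.2).

*The case $t=0$.* Let every file use $R_x$. By (III.3), this scheme is Rényi-min optimal. Its output is a function of $U$, and $\sum_xp_x\rho_x\le n$. Proposition 1(a), Observation 3 and (IV.2) bound its Shannon leakage by
$$\mathbb I^*+\ln\big(2+2\ln(K/2)\big)-1+n/K .$$
Take $K=n\ln n$.

*The case $t>0$.* Let $x$ use $Q_x$ if $\rho_x\ge1/t$, and $R_x$ otherwise. By (III.3), $h_y\le V^*(R(y)+tQ(y))$, so $V\le(1+t)V^*$.

The output is a function of a finer observation in the disjoint union of $Z$ and $[0,1]$: files of the first kind report their column, and the others report $U$. Use the reference measure $e\cdot Q$ on $Z$ and $q$ on $[0,1]$. A file of the first kind has divergence $d_x-1$, and every other file has divergence at most $d_x-1+1/(tK)$. The Shannon leakage is therefore at most
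$$\mathbb I^*+\ln\big(e+2+2\ln(K/2)\big)-1+1/(tK).$$
Take $K=t^{-1}\ln(1/t)$. ∎

## V. Bounds for further trade-offs

For lists we can determine the worst case of $\Delta_{\rm PRP}(t)$ at every $t>0$. Let
$$F(s)=\frac{s^2}{1+s}-\ln(1+s).$$
We have $F(0)=0$, $F(1)<0$ and $F'(s)=(s^2+s-1)/(1+s)^2$. So $F$ has a unique positive zero $s_0>1$, and $F$ is positive beyond it. Define
$$s_0\approx1.5366,\qquad t_0=\frac{e^{-s_0}}{1+s_0}\approx0.0848,\qquad\kappa_0=s_0t_0\approx0.1303 .$$

If $t\le t_0$, let $s\ge s_0$ solve $(1+s)e^s=1/t$. If $t\ge t_0$, let $s=s_0$. In both cases put
$$a=\frac1{1+s},\qquad u=1-a,\qquad\kappa=ue^{-s},$$
so that $F(s)=\ln a+su$. When $t\le t_0$ we have $\kappa=st$. The trade-off curve is

$$S(t)=\ln\Big(1+\frac\kappa t\Big)+F(s)=\begin{cases}s^2/(1+s)&\text{if }t\le t_0,\\[2pt] \ln(1+\kappa_0/t)&\text{if }t\ge t_0.\end{cases}\tag{V.1}$$

**Observation 9.** *The function $\varphi(v)=\ln(1-v)+v\ln(v/\kappa)$, with $\varphi(0)=0$, is at most $F(s)$ on $[0,1)$.*

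*Proof.* We have $\varphi'(v)=\ln(v/\kappa)-v/(1-v)$ and $\varphi''(v)=1/v-1/(1-v)^2$. Thus $\varphi$ is convex up to $v_1=(3-\sqrt5)/2$ and concave afterwards. Since $u>1/2>v_1$ and $\varphi'(u)=0$, the maximum on $[v_1,1)$ is $\varphi(u)=F(s)$. On $[0,v_1]$ the maximum is at an endpoint, and $\varphi(0)=0\le F(s)$. ∎

**Theorem 10.** *For every $t>0$, the supremum of $\Delta_{\rm PRP}(t)$ over list instances is $S(t)$.*

*Proof.* *Upper bound.* Let file $x$ toss a coin and use $Q_x$ with probability $\alpha_x=\min(1,t\rho_x)$, and $R_x$ otherwise. By (III.3), $h_y\le V^*(tQ(y)+R(y))$, so $V\le(1+t)V^*$.

Revealing the coin can only increase the Shannon leakage. On the resulting two copies of $Z$, use the reference measures $Q$ and $(\kappa/t)R$. Their total mass is $1+\kappa/t$. The divergence of file $x$ is
$$d_x+\alpha_x\ln\alpha_x+(1-\alpha_x)\ln\frac{(1-\alpha_x)\,t\rho_x}{\kappa}=d_x+\varphi(1-\alpha_x),$$
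because $t\rho_x=\alpha_x$ whenever $\alpha_x<1$. Proposition 1(a) and Observations 3 and 9 give Shannon leakage at most $\mathbb I^*+S(t)$.

*Lower bound.* Put $\gamma=e^{-s}/(t+\kappa)$. If $t\le t_0$, then $\gamma=1$. If $t>t_0$, then $\gamma<1$ and $F(s)=0$. In both cases $\gamma F(s)=F(s)$.

Let $\ell\to\infty$ with $t$ fixed, and put $k=\lfloor a\ell/t\rfloor$. There are $k$ columns $A_j$ and $\ell$ columns $B_i$. The files are:

- for each $j$, a *guard* of weight $1$ with list $\{A_j\}$;
- for each $i$ and $j$, a *pair file* of weight $1$ with list $\{A_j,B_i\}$;
- if $\gamma<1$, for each $i$, a set of $k\ell$ *light files* of weight $\eta=(1-\gamma)/(\gamma\ell)$ with list $\{B_i\}$.

Set $\eta=0$ if $\gamma=1$. Let $G$ be the event that $X$ is not a guard. Then $\mathbb P(G)\ge1-1/\ell$, and given $G$, the request is a pair file with probability $\gamma$.

Sending every pair file to its $B$-column shows that
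$$\mathbb I^*\le\ln\ell+H_b(1/\ell)+(\ln k)/\ell=\ln\ell+o(1).$$
Sending every pair file to its $A$-column shows that $V^*\le k+\ell\eta$.

Consider a scheme with $V\le(1+t)V^*$. The guards give the $A$-columns total height at least $k$. The $B$-columns therefore have total height at most $tk+(1+t)\ell\eta$. By (III.1), a uniformly random pair file goes to its $B$-column with probability at most
$$tk/\ell+(1+t)\eta\le a+o(1).$$

Define $g=1$ on a light file and its column, $g=a$ on a pair file and its $B$-column, and $g=ae^s$ on a pair file and its $A$-column. Let $g=0$ elsewhere. Then
$$\mathbb E[\ln g(X,Y)\mid G]\ge\gamma(\ln a+su)-o(1)=F(s)-o(1).$$
Moreover,
$$\mathbb E[g(X,B_i)\mid G]=\frac{1-\gamma u}{\ell}=\frac{t}{(t+\kappa)\ell},\qquad\mathbb E[g(X,A_j)\mid G]=\frac{\gamma ae^s}{k}=\frac{(1+o(1))\,t}{(t+\kappa)\ell}.$$
Proposition 1(b) gives
$$\mathbb I(X;Y)\ge(1-1/\ell)\big(\ln\ell+S(t)-o(1)\big)\ge\mathbb I^*+S(t)-o(1).\qquad∎$$

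**Corollary 11.** *Every instance has a randomized scheme whose Shannon leakage and Rényi-min leakage each exceed their PRP minimum by at most*
$$\log_2\big(1+\sqrt{\kappa_0}\big)=0.444\ldots\text{ bits}.$$
*No smaller constant holds for all list instances.*

*Proof.* Take $t=\sqrt{\kappa_0}>t_0$. The condition $V\le(1+t)V^*$ says that the excess Rényi-min leakage is at most $\ln(1+t)$, and (V.1) gives $S(t)=\ln(1+t)$. Both claims follow from Theorem 10. ∎

## VI. Comparison

The natural baseline from [LKSC18] conditions the mixture $(R+tQ)/(1+t)$ on each allowed set. The arguments of Section III show that it has $V\le(1+t)V^*$ and excess Shannon leakage at most $\ln(1+1/t)$. Table II compares this guarantee with (V.1).

| $t$ | $0.01$ | $0.1$ | $1$ |
|---|---|---|---|
| Mixture guarantee | 6.66 | 3.46 | 1.00 |
| Exact worst case for lists | 3.48 | 1.20 | 0.18 |

*Table II: Excess Shannon leakage, in bits, when the guessing probability may grow by a factor $1+t$.*

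As $t\to0$, formula (V.1) gives $S(t)=\ln(1/t)-\ln\ln(1/t)-1+o(1)$. By Theorem 8, interval constraints reduce this to a double logarithm.

Our bounds also bear on the two experimental findings of [SPPP22] recalled in the introduction. With a single constant, exact Rényi-then-Shannon minimization for POP is always within $\log_23$ bits of the Shannon optimum. For PRP, the larger Shannon leakage cannot always be removed by tie-breaking. On the instances of Proposition 6, Theorem 4 gives a Rényi-min optimal POP scheme with Shannon leakage at most $\ln3+o(1)$, while that of every Rényi-min optimal PRP scheme tends to infinity.

## VII. Future Work

The upper bounds of Theorem 10 and Corollary 11 apply to padding with a single constant, but our matching examples use lists that are not intervals. For intervals we have determined the PRP trade-off only as $t\to0$. The exact curve remains open, as does the curve for POP with $t>0$.

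## VIII. Conclusion

We determined how much Shannon leakage can be lost by minimizing Rényi-min leakage first, for deterministic and randomized schemes under three kinds of constraints. Of these six cases, the loss is bounded only for deterministic padding with a single constant. For randomized schemes, giving up less than half a bit of Rényi-min leakage always brings the Shannon leakage within half a bit of its minimum.

## References

[CT06] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[DV83] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, IV. *Comm. Pure Appl. Math.* 36, 1983.

[KM16] MHR. Khouzani and P. Malacaria. Relative perfect secrecy: universally optimal strategies and channel design. *IEEE CSF*, 2016.

[KM17] MHR. Khouzani and P. Malacaria. Leakage-minimal design: universality, limitations, and applications. *IEEE CSF*, 2017.

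[LKSC18] J. Liao, O. Kosut, L. Sankar and F. P. Calmon. Privacy under hard distortion constraints. arXiv:1806.00063, 2018.

[RR21] A. C. Reed and M. K. Reiter. Optimally hiding object sizes with constrained padding. arXiv:2108.01753, 2021.

[SPPP22] S. Simon, C. Petrui, C. Pinzón and C. Palamidessi. Minimizing information leakage under padding constraints. arXiv:2209.04379, 2022.

[Ste69] E. M. Stein. Note on the class $L\log L$. *Studia Math.* 32, 1969.

[WWS20] B. Wu, A. B. Wagner and G. E. Suh. A case for maximal leakage as a side channel leakage metric. arXiv:2004.08035, 2020.
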